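# False Positives and Worst-Case Errors of ℓ₁ Minimization under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ℓ₁ minimization subject to $\|y-A\tilde x\|_2\le\varepsilon$ for a real matrix with $\delta_{s+s'}\le\delta<\delta_*=\sqrt{s'/(s+s')}$. Suppose that $y$ lies within $\nu\varepsilon$ of the image of an $s$-sparse vector, where $\nu<1$ and $(\delta+\nu)/(1+\delta\nu)<\delta_*$. We prove that the minimizer is unique and has at most
$$s\,\frac{(\delta+\nu)^2}{(1-\delta^2)(1-\nu^2)}$$
nonzero entries outside the support of that vector. Every integer below this bound occurs, for every $s$.

We also prove error bounds for arbitrary signals and noise of norm at most $\nu\varepsilon$, for every $\nu\le1$. For $s'\ge s/2$ and sparse signals, our ℓ₂ bound is the exact worst case over all dimensions with $s'/s$ fixed. For $s'=s$ and $\delta\le0.61$ it equals $(1+\nu)\varepsilon/\sqrt{1-\delta}$, the bound one would have if the support were known.

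**Key Words and Phrases:** Compressed sensing, Restricted isometry property, Sparsity of minimizers, Worst-case error.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix and consider measurements
$$y=Ax+z,\qquad x\in\mathbb R^n, \tag{1}$$
where $z$ is noise. The signal is estimated by a solution $x^\star$ of
$$\min_{\tilde x\in\mathbb R^n}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{2}$$
The noiseless problem is the case $z=0$, $\varepsilon=0$.

**Definition 1.1.** The isometry constant $\delta_k$ is the least $\delta\ge0$ such that
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$$
for every $v$ with at most $k$ nonzero entries.

Fix positive integers $s,s'$ with $s+s'\le n$, and put
$$r=\sqrt{s'/s},\qquad t=1+r^2,\qquad \delta_*=\sqrt{s'/(s+s')}=r/\sqrt t .$$
Let $S$ index $s$ entries of $x$ of largest modulus. Let $x_s$ be the restriction of $x$ to $S$, and let $\sigma=\|x-x_s\|_1$. A *false positive* is an index $i\notin S$ with $x^\star_i\ne0$.

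Candès [4] bounded $\|x^\star-x\|_2$ by multiples of $\sigma/\sqrt s$ and $\varepsilon$ when $\|z\|_2\le\varepsilon$ and $\delta_{2s}<\sqrt2-1$. Inoue [11] introduced the second block length $s'$ into that argument. He gave ℓ₁ and ℓ₂ bounds under either of the conditions
$$\max(\delta_{s+s'},\delta_{2s'})<\frac1{1+\sqrt{2s/s'}},\qquad \delta_{s+s'}+\sqrt{s/s'}\,\delta_{s+2s'}<1. \tag{3}$$
Both imply $\delta_{s+s'}<\delta_*$, so the following later theorem has a weaker hypothesis.

**Theorem 1.1** (Cai and Zhang [3, Theorem 2.1 and Remark 2.2]). If $\delta=\delta_{s+s'}<\delta_*$ and $\|z\|_2\le\nu\varepsilon$ with $\nu\le1$, then
$$\|x^\star-x\|_2\le2\left(1+\frac{\sqrt2\,\delta+\sqrt{t(\delta_*-\delta)\delta}}{t(\delta_*-\delta)}\right)\frac\sigma{\sqrt s}+\frac{\sqrt{2(1+\delta)}}{1-\delta/\delta_*}\,(1+\nu)\varepsilon .$$

For $t\ge4/3$ the threshold $\delta_*$ cannot be raised uniformly in $s$ [3]. For $t<4/3$ the sharp recovery threshold is $t/(4-t)$ [15]. Robust null space versions are given in [5, 13], and R. Y. Zhang [16] recently reached the same thresholds for the Lasso. We therefore keep the hypothesis $\delta_{s+s'}<\delta_*$ and strengthen the conclusion.

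The proofs in [3, 4, 11] use only that $x^\star$ is feasible and that $\|x^\star\|_1\le\|x\|_1$. We also use the optimality conditions of (2). Our first result is that the minimizer itself is sparse.

**Theorem 1.2.** Let $\varepsilon>0$, $0\le\nu<1$ and $\delta_{s+s'}\le\delta<1$. Assume that $\|y-Ax_s\|_2\le\nu\varepsilon$ and
$$\frac{\delta+\nu}{1+\delta\nu}<\delta_* . \tag{4}$$
Then (2) has a unique solution, and its number of false positives is at most
$$J=s\,\frac{(\delta+\nu)^2}{(1-\delta^2)(1-\nu^2)}<s'. \tag{5}$$
Moreover,
$$\|x^\star-x_s\|_2\le\frac{(1+\nu)\varepsilon}{\sqrt{1-\delta}},\qquad\|x^\star-x_s\|_1\le\sqrt{s+J}\;\frac{(1+\nu)\varepsilon}{\sqrt{1-\delta}} . \tag{6}$$

Here $y-Ax_s=z+A(x-x_s)$, so $x$ need not be sparse. For every $\delta<\delta_*$, condition (4) holds when $\nu$ is small enough.

It is known that penalized ℓ₁ estimators have $O(s)$ nonzero entries under eigenvalue or isometry conditions [2, 8, 9, 14]. For matrices and small $\delta$, McRae [12] obtained an excess rank that is quadratic in $\delta$ and the noise ratio. To our knowledge, these results neither reach $\delta_*$ nor give the sharp count.

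The second result covers every $\nu\le1$, including the setting $\nu=1$ of [4, 11]. Let $0<\delta<\delta_*$, and put
$$\Gamma=\frac{1+\delta}{1-\delta},\qquad\rho_*=\frac\delta{\sqrt{1-\delta^2}}<r .$$
For $1/\Gamma\le\tau\le1$ and $0<\beta<\alpha<\pi/2$ define
$$\rho=\sqrt{(1-\tau)(\Gamma\tau-1)}\le\rho_*,\qquad\zeta=\frac{\sin\beta\cot\alpha}{r-\rho},\qquad\gamma=\alpha-\beta,$$
$$W=\Big(\tau(\cos\beta+\rho\zeta)^2+\tau(1-\tau)\zeta^2+\Gamma^{-1}\sin^2\beta\Big)^{1/2}.$$
When $\cos\gamma\le\nu$, put $F=\sin\gamma+\sqrt{\nu^2-\cos^2\gamma}$. Our constants are
$$C_0=\max_\tau\frac{2\sqrt{\Gamma\tau(1-\tau)}}{r-\rho},\qquad C_1=\frac1{\sqrt{1-\delta}}\max\Big\{1+\nu,\ \sup_{\tau,\alpha,\beta:\ \cos\gamma\le\nu}FW\Big\},\qquad D_0=2\,\frac{r+\rho_*}{r-\rho_*}.$$
An empty supremum is ignored.

**Theorem 1.3.** Assume that $\delta_{s+s'}\le\delta$ and $0<\delta<\delta_*$.

*Noiseless recovery.* If $z=0$ and $\varepsilon=0$, then $\|x^\star-x\|_2\le C_0\sigma/\sqrt s$ and $\|x^\star-x\|_1\le D_0\sigma$.

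*Noisy recovery.* If $\|z\|_2\le\nu\varepsilon$ with $0\le\nu\le1$, every solution of (2) satisfies
$$\|x^\star-x\|_2\le C_0\frac\sigma{\sqrt s}+C_1\varepsilon,\qquad\|x^\star-x\|_1\le D_0\sigma+2\sqrt s\,C_1\varepsilon. \tag{7}$$
Furthermore,
$$C_1\le\frac{1+\nu}{\sqrt{1-\delta}}\max\{1,c_\nu Q\},\qquad c_\nu=\min\Big\{\frac\nu2,\frac1{3\sqrt3}\Big\},\qquad Q=\frac{\sqrt{2\delta(1-\delta)}}{r-\delta\sqrt t}. \tag{8}$$

The last theorem shows that the count $J$ and the constant $C_1$ are sharp.

**Theorem 1.4.** Let $\varepsilon>0$. In each part, $x$ is $s$-sparse and $\|z\|_2\le\nu\varepsilon$.

(a) Let $s\ge1$ and $0\le\delta,\nu<1$, and define $J$ by the formula in (5). For every integer $j$ with $1\le j<J$ there is an instance with exactly $j$ false positives and all isometry constants at most $\delta$. In particular, $s'$ false positives can occur if (4) is strictly reversed.

(b) For every $s$, $0\le\delta<1$ and $0\le\nu\le1$, there is an instance with all isometry constants at most $\delta$ and $\|x^\star-x\|_2=(1+\nu)\varepsilon/\sqrt{1-\delta}$.

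(c) Fix a rational $t>1$, $0<\delta<\delta_*$ and $0\le\nu\le1$. Assume that $t\ge3/2$ or $t(1+\delta)\ge2$. Then $C_1$ is the supremum of $\|x^\star-x\|_2/\varepsilon$ over all dimensions, all $s,s'$ with $s+s'=ts$, and all instances with $\delta_{s+s'}\le\delta$.

Section 2 contains the proofs. Section 3 gives special cases and comparisons, including a consequence for the Lasso.

## 2 Proofs

We write $L=1-\delta$, $U=1+\delta$ and $\|\cdot\|=\|\cdot\|_2$. Changing the sign of a coordinate and of the corresponding column of $A$ affects nothing, and we do so freely.

Suppose that some point satisfies the constraint in (2) strictly and that $x^\star\ne0$. The Karush–Kuhn–Tucker theorem then gives, for $w=y-Ax^\star$,
$$\|w\|=\varepsilon,\qquad A^Tw=\lambda\xi,\qquad\lambda>0,\qquad\xi\in\partial\|x^\star\|_1 . \tag{9}$$
The multiplier is nonzero because $\xi\neq0$.

The first lemma is the sparse representation of Cai and Zhang [3, Lemma 1.1]. We realize it by the pivotal method of Deville and Tillé [7], which adds a variance bound.

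**Lemma 2.1.** Let $T$ be disjoint from $S$ with $|T|\ge j\ge1$. Let $h$ be supported in $S\cup T$ and nonnegative on $T$. Then
$$h=g+\theta\bar\chi,\qquad\theta\ge0,\qquad\bar\chi=\mathbb E\chi,$$
where $\chi$ is the indicator of a random $j$-element subset of $T$. The deterministic vector $g$ agrees with $h$ on $S$, is nonnegative off $S$, and is supported in $S\cup\operatorname{supp}\chi$ for every outcome. Also,
$$\mathbb E\|A(\chi-\bar\chi)\|^2\le(1+\delta_2)\,\mathbb E\|\chi-\bar\chi\|^2. \tag{10}$$
If $h$ has more than $j$ nonzero entries in $T$, then $\theta>0$ and $\chi$ is not constant.

*Proof.* If $h$ has at most $j$ nonzero entries in $T$, take $\theta=0$ and a fixed $j$-element subset of $T$ containing them.

Otherwise, by continuity, there is $\theta>0$ for which the numbers $\bar\chi_i=\min(h_i/\theta,1)$, $i\in T$, sum to $j$. Put $\bar\chi_i=0$ off $T$. Outside $S$, the vector $g=h-\theta\bar\chi$ is nonnegative and vanishes unless $\bar\chi_i=1$.

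Starting from $\bar\chi$, choose two fractional coordinates. Increase one and decrease the other by the same amount until one of them reaches $0$ or $1$. Choose between the two directions with probabilities that preserve the mean. The sum is an integer, so a single fractional coordinate never remains. After at most $n$ steps we obtain $\chi$.

Coordinates equal to $0$ or $1$ never move. The increments are 2-sparse martingale differences, and their orthogonality gives (10). Under the last hypothesis, $\bar\chi$ has more than $j$ nonzero entries, so $\chi$ is not constant. ∎

**Lemma 2.2.** Let $T,j,h$ be as in Lemma 2.1, and let $\kappa>0$. Suppose that $\phi\in\mathbb R^n$ satisfies $|\phi_i|\le\kappa$ on $S$, $\phi_i\ge1$ on $T$, and $\langle\phi,h\rangle<0$. Assume that
$$\delta_{s+j}\le\delta<c:=\sqrt{\frac j{j+\kappa^2s}},\qquad\text{and put}\quad c'=\frac{c-\delta}{1-c\delta}.$$
Then there is $v\perp\phi$ with $\langle Ah,Av\rangle\ge c'\|Ah\|\|Av\|>0$.

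*Proof.* We first recall Wielandt's inequality [10]. Let $u_1,u_2$ be unit vectors supported in a common set of size $s+j$, with $\langle u_1,u_2\rangle\ge c$. Then
$$L(1+c)\|A(u_1-u_2)\|^2\le2LU(1-c^2)\le U(1-c)\|A(u_1+u_2)\|^2 .$$
Expanding the two outer terms gives
$$\langle Au_1,Au_2\rangle\ge\frac{c'}2\big(\|Au_1\|^2+\|Au_2\|^2\big)\ge c'\|Au_1\|\|Au_2\|. \tag{11}$$

Write $h=g+\theta\bar\chi$. Since $\langle\phi,\bar\chi\rangle\ge j$ and $\langle\phi,h\rangle<0$, there is $\theta_0>\theta$ such that $v=g+\theta_0\bar\chi$ is orthogonal to $\phi$. As $g\ge0$ on $T$,
$$j\theta_0\le-\langle\phi,g\rangle\le\kappa\sqrt s\,\|g\|.$$
Thus $g\neq0$. For every outcome, $\|\theta_0\chi\|\le\kappa\sqrt{s/j}\,\|g\|$ and $\langle g,\chi\rangle\ge0$. The angle between $g$ and $g+\theta_0\chi$ is therefore acute, with tangent at most $\kappa\sqrt{s/j}$. Its cosine is at least $c$. Both vectors are supported in $S\cup\operatorname{supp}\chi$, so (11) yields
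$$\langle Ag,A(g+\theta_0\chi)\rangle\ge c'\|Ag\|\,\|A(g+\theta_0\chi)\|>0 .$$
Taking expectations and using Jensen's inequality, we obtain $\langle Ag,Av\rangle>0$ and $\langle Ag,Av\rangle\ge c'\|Ag\|\|Av\|$.

Finally, $h=(1-\mu)g+\mu v$ with $\mu=\theta/\theta_0\in[0,1)$. Hence $\langle Ah,Av\rangle>0$, and
$$\langle Ah,Av\rangle\ge c'\|Av\|\big((1-\mu)\|Ag\|+\mu\|Av\|\big)\ge c'\|Av\|\|Ah\| . \qquad∎$$

**Proof of Theorem 1.2.** The identity
$$\frac J{s+J}=\Big(\frac{\delta+\nu}{1+\delta\nu}\Big)^2 \tag{12}$$
shows that (4) is equivalent to $J<s'$. If $0$ is feasible, it is the unique solution and has no false positives.

Suppose that $0$ is not feasible. Since $x_s$ is strictly feasible, (9) holds for every solution. The solution set is convex and all its residuals have norm $\varepsilon$, so all solutions have the same residual $w$. They also share $\lambda=\|A^Tw\|_\infty$ and $\xi$. Every solution is thus supported in $S\cup T$, where
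$$T=\{i\notin S:|\xi_i|=1\}.$$

We claim that $|T|\le J$. Suppose instead that $|T|\ge j:=\lfloor J\rfloor+1$, and note that $j\le s'$. Put $h=x^\star-x_s$. After changes of sign, $\xi_i=1$ and $h_i\ge0$ on $T$. We have
$$\|w+Ah\|=\|y-Ax_s\|\le\nu\varepsilon<\|w\|,$$
so $\lambda\langle\xi,h\rangle=\langle w,Ah\rangle<0$.

By (12), $c=\sqrt{j/(s+j)}$ exceeds $(\delta+\nu)/(1+\delta\nu)$. Hence $c>\delta$ and $c'>\nu$. Lemma 2.2, with $\phi=\xi$ and $\kappa=1$, gives $v$ such that $Av\perp w$ and the angle between $Ah$ and $Av$ has cosine at least $c'$. Bessel's inequality implies
$$\langle w,Ah\rangle^2\le(1-c'^2)\,\varepsilon^2\|Ah\|^2 .$$
Consequently
$$\|w+Ah\|\ge\operatorname{dist}(w,\mathbb R\,Ah)\ge c'\varepsilon>\nu\varepsilon,$$
a contradiction. This proves the claim.

The matrix $A$ is injective on vectors supported in $S\cup T$, so the solution is unique. In both cases $x^\star-x_s$ has at most $s+J$ nonzero entries, and $\|A(x^\star-x_s)\|\le(1+\nu)\varepsilon$. This gives (6). ∎

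**Proof of Theorem 1.3.** The noiseless statement is the case $\varepsilon=0$ of (7). Put $h=x^\star-x$, and change signs so that $h\ge0$. Feasibility and $\|x^\star\|_1\le\|x\|_1$ give the usual inequalities
$$R:=\|Ah\|\le(1+\nu)\varepsilon,\qquad\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma. \tag{13}$$
If $h$ has at most $s'$ nonzero entries outside $S$, then $\|h\|\le R/\sqrt L$, and (7) follows from (13). Assume otherwise, and apply Lemma 2.1 with $T=S^c$ and $j=s'$.

*Step 1: reduction to a plane.* Put $e=g/\|g\|$. If $g=0$, let $e$ be any coordinate vector in $S$. The number $k=\langle\chi,e\rangle\ge0$ does not depend on the outcome. Since $\chi$ is not constant, $d=\|\chi-ke\|=\sqrt{s'-k^2}$ is positive.

Let $u=(\chi-ke)/d$ and $f=\mathbb Eu$. The vectors $e,u$ are orthonormal and have a common support of size at most $s+s'$. Also,
$$h=ae+bf,\qquad a=\|g\|+\theta k,\qquad b=\theta d,\qquad rb\le s'\theta/\sqrt s. \tag{14}$$

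For $v\in\mathbb R^2$ define the quadratic form
$$M(v)=U\|v\|^2-\mathbb E\|A(v_1e+v_2u)\|^2 .$$
It satisfies $0\le M(v)\le(U-L)\|v\|^2$. Put $p=1-U^{-1}\mathbb E\|A(u-f)\|^2$. By (10), $p\ge1-\mathbb E\|u-f\|^2=\|f\|^2$. Separating mean and variance gives
$$\|A(v_1e+v_2f)\|^2=U(v_1^2+pv_2^2)-M(v). \tag{15}$$

There is $q\in\mathbb R^2$ such that $\langle q,v\rangle^2\le M(v)$ for all $v$, with equality at $v=(a,b)$. Indeed, apply the matrix of $M$ to $(a,b)$ and divide by $\sqrt{M(a,b)}$, or take $q=0$ if $M(a,b)=0$. The inequality is then Cauchy–Schwarz for $M$. Taking $v=q$ shows that $\|q\|^2\le U-L$.

Set
$$P=U-q_1^2\in[L,U],\qquad\tau=L/P,\qquad\rho'=q_1q_2/P .$$
Completing the square gives
$$U(v_1^2+pv_2^2)-\langle q,v\rangle^2=P(v_1-\rho'v_2)^2+\eta^2v_2^2,\qquad\eta^2=U(p-q_2^2/P).$$
The left side dominates (15), so $\eta^2\ge0$, and we take $\eta\ge0$. From $q_2^2\le P-L$ we get $|\rho'|\le\rho=\rho(\tau)$ and $p\le1-\tau+\eta^2/U$.

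Define $Bv=(\sqrt P(v_1-\rho'v_2),\eta v_2)$ and $(X,Y)=B(a,b)$. We have shown that
$$\|A(v_1e+v_2f)\|\le\|Bv\|,\qquad X^2+Y^2=R^2,\qquad\|h\|^2\le a^2+(1-\tau)b^2+Y^2/U. \tag{16}$$

*Step 2: use of optimality.* Put $b_1=2\sigma/(\sqrt s(r-\rho))$. We claim that $b\le b_1+b_2$, where one of the following holds.

(i) $b_2=0$.

(ii) There are $0<\beta<\alpha<\pi/2$ with $\cos\gamma\le\nu$ such that
$$(X,Y)=R(\cos\beta,\sin\beta),\qquad R\le F\varepsilon,\qquad b_2=R\zeta/\sqrt P .$$

If $s'\theta\le2\sigma$, then (14) gives (i). If $R=0$, then $a=\rho'b\le\rho b$. Inequalities (13) and (14) give $rb\le a+2\sigma/\sqrt s$, so (i) holds again.

Assume now that $s'\theta>2\sigma$ and $R>0$. Then $x^\star\ne0$, since otherwise $s'\theta\le\|h_{S^c}\|_1=\sigma$. The midpoint of $x$ and $x^\star$ is strictly feasible, because their residuals differ. Thus (9) holds, and $z=w+Ah$ gives
$$R^2+2\langle w,Ah\rangle+\varepsilon^2\le\nu^2\varepsilon^2. \tag{17}$$
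In particular, $\langle\xi,h\rangle<0$.

Since $\xi_ix_i^\star=|x_i^\star|$, we have $(1-\xi_i)h_i\le2|x_i|$ for every $i$. Hence every $h'$ with $0\le h'\le h$ satisfies
$$\langle\xi,h'\rangle\ge\|h'_{S^c}\|_1-\|h'_S\|_1-2\sigma. \tag{18}$$
This gives $\langle\xi,\theta\bar\chi\rangle\ge s'\theta-2\sigma>0$. So there is $\mu\in(0,1)$ such that
$$h_0=\mu g+\theta\bar\chi=a_0e+bf,\qquad a_0=\mu\|g\|+\theta k\le a,$$
is orthogonal to $\xi$.

Applying (18) to $h_0$ yields $s'\theta\le\mu\|h_S\|_1+2\sigma\le\sqrt s\,a_0+2\sigma$. Write $B(a_0,b)=(X_0,Y)$. By (14),
$$(r-\rho)b\le(r-\rho')b\le X_0/\sqrt P+2\sigma/\sqrt s. \tag{19}$$
If $X_0\le0$, we are in case (i).

Otherwise $X\ge X_0>0$. Let $\beta\le\alpha$ be the polar angles of $(X,Y)$ and $(X_0,Y)$. Since $w\perp Ah_0$, (16) gives
$$|\langle w,Ah\rangle|\le\varepsilon\min_{\omega\in\mathbb R}\|(X,Y)-\omega(X_0,Y)\|=\varepsilon R\sin\gamma .$$
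Inserting this in (17), we find
$$(R-\varepsilon\sin\gamma)^2\le\varepsilon^2(\nu^2-\cos^2\gamma).$$
Hence $\cos\gamma\le\nu$ and $R\le F\varepsilon$. Since $R>0$, we have $\gamma>0$, which forces $Y>0$ and $\beta>0$. Now $X_0=R\sin\beta\cot\alpha$, and (19) proves (ii).

*Step 3: the error bounds.* We have $0\le a\le\rho b+|X|/\sqrt P$. By (16) and the triangle inequality in $\mathbb R^3$,
$$\|h\|\le b_1\sqrt{\rho^2+1-\tau}+H,\qquad H^2=\big(\rho b_2+|X|/\sqrt P\big)^2+(1-\tau)b_2^2+Y^2/U .$$
Since $\rho^2+1-\tau=\Gamma\tau(1-\tau)$, the first term is at most $C_0\sigma/\sqrt s$. In case (i), $H\le R/\sqrt L$. In case (ii), $H=RW/\sqrt L$. In both cases $H\le C_1\varepsilon$, which proves the ℓ₂ bound.

The ℓ₁ bound follows from $\|h\|_1\le2\sqrt s\,a+2\sigma$, $a\le\rho b_1+H$ and $\rho\le\rho_*$.

*Step 4: proof of (8).* The inequality
$$2\tau\rho\zeta\cos\beta\le(1-\tau)\cos^2\beta+\tau^2(\Gamma\tau-1)\zeta^2$$
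implies
$$W^2\le\cos^2\beta+(\Gamma-1)\tau^2\zeta^2+\Gamma^{-1}\sin^2\beta. \tag{20}$$
With $P=L/\tau$, Cauchy–Schwarz gives
$$P(r-\rho)=r+r(P-1)-\sqrt{\delta^2-(P-1)^2}\ge r-\delta\sqrt t .$$
Therefore $W^2\le1+Q^2\sin^2\beta\cot^2\alpha$.

Next we show that $\sin\beta\cot\alpha\le c_\nu\cot\gamma$. First,
$$2\sin\beta\cos\alpha\le1-\sin\gamma\le\nu\cos\gamma,\qquad\sin\alpha\ge\sin\gamma,$$
which gives the constant $\nu/2$. Second, with $\omega=\tan\beta\tan\gamma\in(0,1)$,
$$\sin\beta\cot\alpha\tan\gamma\le\frac{\omega(1-\omega)}{\tan\beta+\tan\gamma}\le\frac{\sqrt\omega\,(1-\omega)}2\le\frac1{3\sqrt3}.$$
Since $F\le(1+\nu)\sin\gamma$, we conclude that
$$F^2W^2\le(1+\nu)^2\big(\sin^2\gamma+c_\nu^2Q^2\cos^2\gamma\big).$$
This proves (8). ∎

**Proof of Theorem 1.4.** All examples use the following observation. Let $A$ be injective, and let $T$ be disjoint from $S$. Let $h$ be positive on $S\cup T$ and zero elsewhere. Suppose that
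$$\|w\|=\varepsilon,\qquad A^Tw=\lambda(1_T-1_S),\qquad\lambda>0. \tag{21}$$
Put $x=-K1_S$ with $K>\|h\|_\infty$, and put $z=w+Ah$. Every feasible $\tilde x$ satisfies
$$\lambda\|\tilde x\|_1\ge\langle w,A\tilde x\rangle\ge\langle w,y\rangle-\varepsilon^2=\lambda\|x+h\|_1,$$
and equality forces $y-A\tilde x=w$. So $x^\star=x+h$ is the unique solution.

We write $e=1_S/\sqrt s$, $e'=1_T/\sqrt{|T|}$ and $\xi=1_T-1_S$.

(a) Take $|T|=j$ and $c=\sqrt{j/(s+j)}$. The unit vector $v=ce+\sqrt{1-c^2}\,e'$ is orthogonal to $\xi$. By (12), we can choose a unit vector $u$ strictly between $e$ and $v$ such that
$$c<c_1:=\langle u,v\rangle<\frac{\delta+\nu}{1+\delta\nu}.$$
Then $u$ is positive on $S\cup T$, and $\langle\xi,u\rangle<0$.

Put $\delta'=\min(\delta,c_1)$. Let $A$ multiply $u+v$ by $\sqrt{1-\delta'}$, multiply $u-v$ by $\sqrt{1+\delta'}$, and fix their orthogonal complement. All isometry constants are at most $\delta$. The angle between $Au$ and $Av$ has cosine
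$$c_2=\frac{c_1-\delta'}{1-c_1\delta'}\in[0,\nu].$$
Let $w$ be the positive multiple of $A^{-1}\xi$ of norm $\varepsilon$. It satisfies (21), lies in the plane of $Au$ and $Av$, is orthogonal to $Av$, and has $\langle w,Au\rangle<0$. Hence $\|w+\mu Au\|$ attains its minimum $c_2\varepsilon$ at some $\mu>0$. Take $h=\mu u$.

(b) Take $A=\sqrt L\,I$, $T=\emptyset$, $w=-\varepsilon e$ and $h=(1+\nu)\varepsilon e/\sqrt L$.

(c) Theorem 1.3 gives the upper bound. If $t\ge3/2$ and $t(1+\delta)<2$, then $\delta<1/3$ and $r-\delta\sqrt t>0.29$. Thus $Q<3\sqrt3$, and (8) and part (b) settle this case.

We may therefore assume that $t(1+\delta)\ge2$, which is equivalent to $r^2\Gamma\ge1$. By (b), it suffices to approach each value $FW\varepsilon/\sqrt L$ with $FW>1+\nu$. For such parameters $W>1$. We use rank-one perturbations of a scalar Gram matrix, as do the counterexamples in [3, 6].

The substitution $\tau'=1+\Gamma^{-1}-\tau$ preserves $\rho$ and $\zeta$. It changes $W^2$ by
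$$(\tau'-\tau)\big[(\cos\beta+\rho\zeta)^2-\zeta^2/\Gamma\big].$$
The bracket is nonnegative, because $\cos\beta\ge(r-\rho)\zeta$ and $r^2\Gamma\ge1$. So we may assume that $\tau\ge(1+\Gamma^{-1})/2$. With $P=L/\tau$, this gives
$$\frac{P-L}{U-P}=\frac{1-\tau}{\Gamma\tau-1}\le\frac1\Gamma\le r^2. \tag{22}$$

Put $\eta=\sqrt P(r-\rho)\tan\alpha$ and $p=1-\tau+\eta^2/U$. If $p\ge1$, then $\sin^2\beta\ge\Gamma\tau^2\zeta^2$, and (20) gives $W\le1$. Hence $0<p<1$. After an arbitrarily small increase of $\alpha$, we may assume that $p$ is rational. Choose $s,s'$ in the prescribed ratio so that $N=s'/p$ is an integer. Let $n=s+N$ and $T=S^c$.

Define $A$ on the plane of $e,e'$ by
$$A(v_1e+v_2\sqrt p\,e')=\big(\sqrt P(v_1-\rho v_2),\ \eta v_2,\ 0,\dots,0\big).$$
On the orthogonal complement, let $A$ be $\sqrt U$ times an isometry onto the remaining coordinates. Then $A$ is invertible, and expansion gives
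$$A^TA=UI-qq^T,\qquad q=\sqrt{U-P}\,e+\sqrt{(P-L)/p}\;e'.$$
The squared entries of $q$ are $(U-P)/s$ on $S$ and $(P-L)/s'$ on $T$. By (22), the $s+s'$ largest of them sum to $U-L$. Therefore $\delta_{s+s'}\le\delta$.

Take $w=\varepsilon(-\sin\alpha,\cos\alpha,0,\dots,0)$. We compute
$$\langle w,A(v_1e+v_2\sqrt p\,e')\rangle=\varepsilon\sqrt P\sin\alpha\,(rv_2-v_1),\qquad\langle\xi,v_1e+v_2\sqrt p\,e'\rangle=\sqrt s\,(rv_2-v_1).$$
Both functionals vanish on the orthogonal complement, so (21) holds. Finally, let $R=F\varepsilon$ and
$$h=\frac R{\sqrt P}\big((\cos\beta+\rho\zeta)e+\zeta\sqrt p\,e'\big).$$
Then $Ah=R(\cos\beta,\sin\beta,0,\dots,0)$, and
$$\|z\|^2=\varepsilon^2-2\varepsilon R\sin\gamma+R^2=\nu^2\varepsilon^2,\qquad\|h\|=FW\varepsilon/\sqrt L . \qquad∎$$

The matrices in this proof are square. For $\delta>0$, one can take a direct sum with a wide matrix satisfying $\delta_{s+s'}\le\delta$ [1], with zero data in the new block. This keeps $\delta_{s+s'}\le\delta$, preserves the solution, and makes $m/n$ as small as desired.

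## 3 Discussions

We now specialize the results. Note that $Q$ increases with $\delta$ on $(0,\delta_*)$.

(1) Each condition in (3) implies $\delta_{s+s'}<r/(1+r)$. At $\delta=r/(1+r)$,
$$Q=\frac{\sqrt{2/r}}{1+r-\sqrt{1+r^2}},$$
which is below $3\sqrt3$ when $s'\ge s/3$. For these $s'$, either hypothesis of [11] therefore gives the optimal constant $C_1=(1+\nu)/\sqrt{1-\delta_{s+s'}}$. We do not compare $D_0$ with the ℓ₁ constant printed in [11], because the last display in the proof of its Theorem 1.3 drops a factor 2.

(2) Let $s'=s$. Under the condition $\delta_{2s}<\sqrt2-1$ of Candès, an $s$-sparse signal has fewer than $s$ false positives whenever $\varepsilon>0$ and $\varepsilon\ge(1+\sqrt2)\|z\|_2$.

By (8), $C_1=(1+\nu)/\sqrt{1-\delta}$ holds for $\delta\le0.61$ when $t=2$, for $\delta\le0.74$ when $t=3$, and for $\delta\le0.81$ when $t=4$. At $\delta_{2s}=0.6$ and $\nu=1$, Theorem 1.3 gives
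$$\|x^\star-x\|_2\le8\,\sigma/\sqrt s+3.17\,\varepsilon .$$
The coefficients in Theorem 1.1 are about $13.3$ and $23.6$.

(3) Let $s'=1$. Theorem 1.2 excludes all false positives when $(\delta+\nu)/(1+\delta\nu)<1/\sqrt{s+1}$. More generally, for $\nu=0$, the number $\sqrt{(t-1)/t}$ is the exact threshold for having fewer than $s'$ false positives, for every $s$ and $s'$. This includes the range $1<t<4/3$, where it is not the threshold for exact recovery.

(4) The inequalities (13) alone cannot yield our noise constant. Use the matrix in the proof of Theorem 1.4(c) with $s=s'=3$, $\delta=0.6$, $\tau=5/8$ and $\eta=0$, so that $N=8$. The vector $h=10\varepsilon(e+\sqrt{3/8}\,e')$ satisfies (13) with $\sigma=0$ and $\nu=1$, yet $\|h\|_2>11.7\varepsilon$. The error of an actual minimizer for a sparse signal never exceeds $3.17\varepsilon$.

(5) Lemma 2.2 also applies to a minimizer $\hat x$ of $\frac12\|y-A\tilde x\|_2^2+\lambda\|\tilde x\|_1$, where $\lambda>0$. Let $x$ be $s$-sparse, let $\delta_{s+s'}\le\delta<\delta_*$, and let $\|A^Tz\|_\infty\le\nu\lambda$ with $\nu<1$. Put $\kappa=(1+\nu)/(1-\nu)$. If $\kappa\rho_*<r$, then $\hat x$ has at most $\kappa^2\rho_*^2s<s'$ false positives, and
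$$\|\hat x-x\|_2\le\frac{(1+\nu)\lambda\sqrt s}{1-\delta}.$$

To see this, put $h=\hat x-x$ and $\xi=A^T(y-A\hat x)/\lambda\in\partial\|\hat x\|_1$. Define $T$ and change signs as in the proof of Theorem 1.2. The vector
$$\phi=\frac{\xi-A^Tz/\lambda}{1-\nu}=-\frac{A^TAh}{\lambda(1-\nu)}$$
has $|\phi_i|\le\kappa$ on $S$ and $\phi_i\ge1$ on $T$. If $|T|\ge j=\lfloor\kappa^2\rho_*^2s\rfloor+1$, then $\phi\ne0$, so $\langle\phi,h\rangle<0$. Lemma 2.2 then gives $v\perp\phi$ with $\langle Ah,Av\rangle>0$, which is impossible. Thus $|T|<j\le s'$, and
$$L\|h\|^2\le\|Ah\|^2=-\lambda(1-\nu)\langle\phi,h\rangle\le(1+\nu)\lambda\sqrt s\,\|h\|.$$

For the ordinary vector Lasso with $t\ge4/3$, this improves [16]. The lower bound required of $\lambda$ there is twice ours, and the coefficient of $\lambda\sqrt s$ grows like $(\delta_*-\delta)^{-2}$, whereas ours stays bounded. The results of [16] also cover matrices, sparsity constraints and the sharp threshold for $t<4/3$, which we do not treat.

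(6) We make no optimality claim for $C_0$ or for the ℓ₁ bounds. We have also not shown that $C_1$ is optimal when $t<3/2$, $t(1+\delta)<2$ and $c_\nu Q>1$ hold together.
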